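# A Direct Proof of the Error Bound for Approximate Model Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate reductions of ordinary differential equations (ODEs) with polynomial derivatives can be certified by an error bound of Cardelli, Tribastone, Tschaikowski and Vandin. Over a finite time horizon, a perturbation that meets an explicit smallness condition grows by at most twice the maximal amplification of the linearized model. We prove this theorem at full strength with a single direct estimate. The nonlinear remainder is clamped at the level of the claimed bound, and variation of constants shows that the clamp never acts. No exit time, case distinction, iteration or Gronwall-type inequality is needed. The same argument (i) shows that the perturbed solution exists up to the horizon, and (ii) with a time-dependent clamp, lowers the factor 2 to 4/3 under the same hypotheses. An example shows that no smaller universal factor is possible.

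## 1 Introduction

Polynomial ODEs describe chemical reaction networks, electric circuits and many other systems with repeated components. Differential equivalence [4] reduces such a model by merging variables, provided that its coefficients satisfy exact identities. Measured coefficients seldom do. Cardelli, Tribastone, Tschaikowski and Vandin [5] therefore move the model to a nearby *reference model* that is exactly reducible, and bound the error caused by the move.

Their main result [5, Theorem 7] is this bound, whose setting we recall in Section 2. It considers a finite horizon on which the reference solution exists, and a polynomial bound on the remainder of the linearization along that solution. From these data it derives a radius $\delta$. Perturbations of size at most $\delta$ are amplified by at most $2\lambda_0$, where $\lambda_0$ is the maximal amplification of the linearized model.

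The obstacle in proving such a statement is a circularity. The error is small if the remainder is small, and the remainder is small if the error is small. The usual way out is a continuity argument, which studies the first time at which the bound could fail.

Our objective is to avoid the circularity altogether (Section 3). We modify the remainder so that it is small *everywhere*, by clamping its argument to the cube in which the error is claimed to lie. One estimate shows that the solution of the modified equation stays in this cube. It therefore solves the original equation.

In Section 4 we let the cube grow with time. Under the same hypotheses this gives the amplifier $\frac43\lambda_0$, and we show that the factor $\frac43$ is optimal. Section 5 compares the proof with the standard ones.

*Further related work.* The arXiv version of [5] states the bound without proof, and a journal version appeared as [3]. We have not examined the full text of [3], so our comparison is with the standard proofs of estimates of this kind. The simplest we know combines variation of constants with the continuity argument; see Tao [10, Section 1.3] for that method. Another route is a reduction to a scalar inequality, as in Bihari's lemma [1] or the comparison estimates of Pinsky and Koblik [9]. The bound of Section 4 is of Bihari type. Error bounds for more general linear lumpings, in terms of a Lipschitz constant, are given in [8].

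Truncation is a classical device, and we borrow it. In the method of lower and upper solutions one solves a truncated problem and then shows that the truncation is inactive [7, 2]. Cut-offs of the nonlinearity are also standard in centre manifold theory [6]. Our contribution is to apply the device to the bound of [5], with the truncation level equal to the bound itself.

*Notation and basic definitions.* We write $\|\cdot\|$ for the maximum norm on $\mathbb R^m$ and for the induced matrix norm. For $R\ge0$, the *clamp* $\pi_R:\mathbb R^m\to\mathbb R^m$ is given by
$$\pi_R(z)_i=\max\{-R,\min\{z_i,R\}\}.$$
It is 1-Lipschitz, takes values in the cube $\{y:\|y\|\le R\}$, and fixes every point of that cube. Empty sums are zero.

## 2 Background

A polynomial initial value problem (PIVP) is turned in [5] into an *extended PIVP* by treating each of its coefficients as a further variable with derivative zero. Changes of coefficients thus become changes of initial conditions. All we use is that the result has the form
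$$\dot x=q(x),\qquad x(0)=\sigma\in\mathbb R^m,$$
where $q$ is a polynomial map. We denote its degree by $D$ and the solution by $x^\sigma$, omitting the hats used in [5].

Fix a horizon $\tau>0$ and a *reference configuration* $\sigma_*$ whose solution $x^{\sigma_*}$ exists on $[0,\tau]$. The way in which $\sigma_*$ was chosen plays no role. Unlike [5], we do not exclude finite explosion times in general.

**Definition 1.** Let $A(t)$ be the Jacobian matrix of $q$ at $x^{\sigma_*}(t)$. The *remainder* is
$$r(t,y)=q\big(x^{\sigma_*}(t)+y\big)-q\big(x^{\sigma_*}(t)\big)-A(t)y .$$

The matrix $A(t)$ is continuous in $t$, and $r(t,y)$ is a polynomial in $y$ whose coefficients are continuous in $t$. By definition, $x^{\sigma_*}+y$ solves $\dot x=q(x)$ if and only if
$$\dot y=A(t)y+r(t,y). \tag{1}$$

The only results we cite in proofs are the following textbook facts [11, Chapters 2 and 3].

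**Theorem 1.**

1. *(Existence.) Let $f:[0,\tau]\times\mathbb R^m\to\mathbb R^m$ be continuous, and globally Lipschitz in its second argument with a constant independent of $t$. Then $\dot z=f(t,z)$ has a solution on all of $[0,\tau]$ for every initial value.*
2. *(Uniqueness.) Two solutions of a PIVP with the same initial value agree wherever both are defined.*
3. *(Variation of constants.) There are matrices $\Lambda(s,t)$, continuous in $0\le s\le t\le\tau$, such that $t\mapsto\Lambda(s,t)y_0$ is the solution of $\dot y=A(t)y$, $y(s)=y_0$. If $g$ is continuous and $\dot z=A(t)z+g(t)$, then*
$$z(t)=\Lambda(0,t)z(0)+\int_0^t\Lambda(s,t)g(s)\,ds .$$

As in [5], we set
$$\lambda_0=\max_{0\le t\le\tau}\|\Lambda(0,t)\|,\qquad \lambda_1=\max_{0\le s\le t\le\tau}\|\Lambda(s,t)\| .$$
Both numbers are at least 1, since $\Lambda(0,0)$ is the identity.

**Example 1.** Consider $\dot x_1=1.01x_1^2$ and $\dot x_2=0.99x_2^2$, with $x(0)=(0.01,-0.01)$. The extended PIVP is $\dot x_i=c_ix_i^2$, $\dot c_i=0$, and the model is the configuration $\sigma_0=(0.01,-0.01,1.01,0.99)$. Averaging gives the reference $\sigma_*=(0,0,1,1)$, in which $x_1$ and $x_2$ can be merged. The reference solution is constant and $A(t)=0$, so $\lambda_0=\lambda_1=1$. The nonzero components of $r$ are $(1+y_{c_i})y_{x_i}^2$, hence $\|r(t,y)\|\le\|y\|^2+\|y\|^3$.

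## 3 Error Bounds

The following is Theorem 7 of [5], with the existence of the perturbed solution added to the conclusion.

**Theorem 2.** *In the setting of Section 2, let $d_2,\dots,d_D\ge0$ and $\delta>0$ satisfy*
$$\|r(t,y)\|\le\sum_{k=2}^{D}d_k\|y\|^k\qquad\text{for all } t\in[0,\tau],\ y\in\mathbb R^m, \tag{2}$$
$$\sum_{k=2}^{D}d_k(2\lambda_0\delta)^{k-1}\le\frac1{2\lambda_1\tau}. \tag{3}$$
*If $\|\sigma_1-\sigma_*\|\le\delta$, then $x^{\sigma_1}$ exists on $[0,\tau]$ and*
$$\max_{0\le t\le\tau}\|x^{\sigma_1}(t)-x^{\sigma_*}(t)\|\le2\lambda_0\|\sigma_1-\sigma_*\| .$$

*Proof.* Put $R=2\lambda_0\|\sigma_1-\sigma_*\|$ and consider the clamped equation
$$\dot z=A(t)z+r\big(t,\pi_R(z)\big),\qquad z(0)=\sigma_1-\sigma_* . \tag{4}$$
Its right-hand side is continuous and globally Lipschitz in $z$, because $r(t,\cdot)$ is Lipschitz on the cube $\|y\|\le R$, uniformly in $t$. So (4) has a solution $z$ on $[0,\tau]$.

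Since $\|\pi_R(z)\|\le R\le2\lambda_0\delta$, variation of constants together with (2) and (3) gives, for all $t\in[0,\tau]$,
$$\|z(t)\|\;\le\;\lambda_0\|z(0)\|+\lambda_1\tau\sum_{k=2}^{D}d_kR^k\;\le\;\frac R2+\frac R2\;=\;R . \tag{5}$$
Hence $\pi_R(z(t))=z(t)$ throughout, so $z$ solves (1). By uniqueness, $x^{\sigma_*}+z$ is the solution $x^{\sigma_1}$, and (5) is the claimed bound. ∎

The proof also explains the constants. The linear part uses half of the radius $R$, and condition (3) ensures that the remainder uses at most the other half.

**Example 2.** In Example 1 we can take $d_2=d_3=1$. For $\tau=24$ and $\delta=0.01$, condition (3) reads $0.0204\le1/48$, which is true. As $\|\sigma_0-\sigma_*\|=0.01$, the error is at most $0.02$ on $[0,24]$.

## 4 Tight Error Bounds

Estimate (5) charges the remainder at its largest value during the whole horizon. A cube that grows with time avoids this loss.

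**Theorem 3.** *Assume (2) and (3), and let $\eta=\|\sigma_1-\sigma_*\|$. Suppose that $\eta\le\frac43\delta$, or that $D\le2$ and $\eta<4\delta$. Then $x^{\sigma_1}$ exists on $[0,\tau]$, and on this interval*
$$\|x^{\sigma_1}(t)-x^{\sigma_*}(t)\|\le b(t):=\frac{\lambda_0\eta}{1-\eta t/(4\delta\tau)} .$$
*In particular, Theorem 2 holds with $\frac43\lambda_0$ in place of $2\lambda_0$.*

*Proof.* The function $b$ is nonnegative and nondecreasing on $[0,\tau]$, with $b(0)=\lambda_0\eta$ and $\dot b=b^2/(4\lambda_0\delta\tau)$. If $\eta\le\frac43\delta$, then $b\le b(\tau)\le2\lambda_0\delta$, and (3) yields
$$\lambda_1\sum_{k=2}^{D}d_kb^k\;\le\;\lambda_1b^2\sum_{k=2}^{D}d_k(2\lambda_0\delta)^{k-2}\;\le\;\frac{b^2}{4\lambda_0\delta\tau}\;=\;\dot b . \tag{6}$$
If $D\le2$, the first step of (6) is an equality, so (6) holds for every $\eta<4\delta$.

Replace $\pi_R$ by $\pi_{b(t)}$ in (4). The right-hand side is again continuous and globally Lipschitz in $z$, since all clamped values lie in the cube of radius $b(\tau)$. By variation of constants, (2) and (6), a solution on $[0,\tau]$ satisfies
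$$\|z(t)\|\le\lambda_0\eta+\int_0^t\dot b(s)\,ds=b(t).$$
The clamp is therefore inactive, and $x^{\sigma_1}=x^{\sigma_*}+z$ as before. Finally, $\eta\le\delta$ implies $b(\tau)\le\frac43\lambda_0\eta$. ∎

**Example 3.** For the data of Example 2, the bound improves to $0.04/3\approx0.01333$. The true maximal error is $x_1(24)=0.01/(1-0.2424)\approx0.01320$.

The next result shows that the new factor cannot be lowered, even when the solutions being compared never explode.

**Theorem 4.** *For every $\kappa<\frac43$ there are an extended PIVP, data satisfying (2) and (3), and a configuration $\sigma_1$ with $\|\sigma_1-\sigma_*\|=\delta$, such that $x^{\sigma_*}$ and $x^{\sigma_1}$ exist for all $t\ge0$ and*
$$\|x^{\sigma_1}(\tau)-x^{\sigma_*}(\tau)\|>\kappa\lambda_0\delta .$$

*Proof.* Take $\dot x=cx^2+c'x^3$, $\dot c=\dot c'=0$, and $\sigma_*=(0,1,-1)$. The reference solution is constant and $A(t)=0$, so $\lambda_0=\lambda_1=1$. The only nonzero component of $r$ is $(1+y_c)y_x^2+(y_{c'}-1)y_x^3$. Thus (2) holds with $(d_2,d_3,d_4)=(1,2,1)$. For $0<\delta<\frac12$, condition (3) holds with equality if
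$$\tau=\frac1{4\delta(1+2\delta)^2}.$$

Let $\sigma_1=(\delta,1,-1)$. The solution of $\dot x=x^2(1-x)$, $x(0)=\delta$, stays in $(0,1)$ and exists for all $t\ge0$. By Theorem 2 we have $x\le2\delta$ on $[0,\tau]$, so there $\frac{d}{dt}(1/x)=x-1\le-(1-2\delta)$. Integration gives
$$\frac{\delta}{x(\tau)}\le1-\frac{1-2\delta}{4(1+2\delta)^2}.$$
The right-hand side tends to $\frac34$ as $\delta\to0$. Hence $x(\tau)>\kappa\delta$ for all sufficiently small $\delta$. ∎

## 5 Evaluation

We compare the proof of Theorem 2 with the standard alternatives. All of them use variation of constants and the arithmetic in (5). They differ in what must be added to make that estimate legitimate.

The continuity argument works with the true error $y$, for which the remainder bound in (5) is not known in advance. In the shortest form we know, it has the following steps.

1. Treat $R=0$ separately, since $y$ then starts on the boundary of the cube.
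2. For $R>0$, suppose that $\|y\|$ reaches $R$ before $\tau$, and take the first such time $t_*$.
3. Apply the estimate on $[0,t_*]$. Since (5) has no slack, keep the factor $t_*/\tau$ to reach the contradiction $R\le\frac R2+\frac{t_*}{\tau}\frac R2<R$.
4. Extend the bound to the endpoint $\tau$. Unless existence is assumed, also invoke the continuation theorem to exclude an explosion.

Our proof has none of these steps. In their place it observes that the clamped equation is globally Lipschitz. The existence theorem applied to it carries no information on the size of the error, and it is the same theorem that provides the matrices $\Lambda(s,t)$ in the statement.

A fixed-point proof uses (5) to show that the integral operator associated with (1) preserves a ball of functions. It then needs a further argument for compactness or convergence, because (2) bounds the size of $r$ and not its Lipschitz constant. A proof through Bihari's lemma needs that nonlinear integral inequality, followed by an estimate of the integral occurring in it.

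*Discussion.* Theorem 3 uses only quantities that are already computed for Theorem 2, so existing certificates improve at no cost. For example, the H-tree circuits of [5] have degree two. Inserting the rounded values reported in [5, Table 2] into $b(\tau)$ lowers the certified error from $2.40\cdot10^{-3}$ to about $1.39\cdot10^{-3}$ at depth 2. At depth 7 it falls from $3.28\cdot10^{-3}$ to about $2.12\cdot10^{-3}$. Alternatively, for degree two one may keep the amplifier $2\lambda_0$ and double the radius, since $b(\tau)\le2\lambda_0\eta$ whenever $\eta\le2\delta$.

## 6 Conclusion

The finite-horizon error bound of [5] follows from one estimate once the remainder is clamped at the level of the bound. The argument also gives existence of the perturbed solution up to the horizon. With a time-dependent clamp it yields the optimal universal factor $\frac43$ under the original hypotheses. A natural next step is to use a different radius for each coordinate, which could exploit the fact that the parameter coordinates of an extended PIVP never move.
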